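# Fairness Is Nearly Free for Three Clients but Not for Four: Exact Query Exponents for Fair Personalized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair decentralized learning needs gradients to move the models and loss values to decide which clients are worst off. With the selection batches prescribed in their analysis, the method of Tharakan and Fischione reaches an $\epsilon$-stationary point using order $\epsilon^{-4}$ gradient queries and order $\epsilon^{-8}$ loss queries. We determine how far any algorithm can improve on this. For worst-client fairness among a fixed number $n\ge2$ of clients, on any connected graph, the optimal total number of queries is
$$\epsilon^{-\max\{4,\;5-4/(n+1)\}+o(1)}.$$
Thus fairness leaves the exponent of smooth stochastic optimization unchanged for two or three clients, and raises it for four or more. We also find the complete trade-off between the two kinds of query. With $\epsilon^{-4-o(1)}$ gradient queries, the optimal loss exponent jumps from $4$ to $6$ when the fourth client joins. For a general mixture class, the exponents depend only on its affine dimension. The lower bounds hold for all randomized algorithms. The matching algorithm searches over possible errors in its loss estimates instead of removing them by sampling.

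## I. Introduction

In personalized federated learning, each client trains its own model and borrows strength from its neighbors. A penalty on the worst mixture of client losses [2] discourages solutions that neglect some clients. Tharakan and Fischione [1] combine these ideas in an algorithm called DMFL-SQ. They prove an $\mathcal O(T^{-1/2})$ rate for the squared Moreau-envelope gradient after $T$ rounds, which is the rate of SGD without fairness.

This rate does not count the work of finding the worst client. Assumption 6 of [1] requires the selection error to vanish, and it is verified there with selection batches that grow linearly in the round index. Accuracy $\epsilon$ then takes $T\asymp\epsilon^{-4}$ rounds and order $\epsilon^{-8}$ loss evaluations. The experiments in [1] use a fixed selection batch, which the authors note is outside their guarantee.

We therefore ask: ***how many queries does fairness selection really cost?***

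The answer depends on the number of clients, for the following intuitive reason. Selection depends only on the $k=n-1$ differences between the losses. These can be updated by integrating stochastic gradients along the path of the models. The resulting error behaves like a $k$-dimensional random walk, and after $\ell$ steps it lies in one of about $\ell^{k/2}$ cells. Trying every cell costs no more than the $\ell$ steps themselves exactly when $k\le2$. The same count underlies Pólya's recurrence theorem.

### A. Related Work

The fair objective is a convex function of a smooth stochastic map. For such problems, the mini-batch prox-linear method uses $\mathcal O(\epsilon^{-4})$ gradient and $\mathcal O(\epsilon^{-6})$ value queries [3], [4]. Its stationarity measure is comparable to the Moreau-envelope gradient [5]. These papers also reach a total of $\mathcal O(\epsilon^{-5})$ when sample functions are regular and can be evaluated at two points, which is a stronger oracle than ours. Shen et al. [6] obtain $\mathcal O(\epsilon^{-4})$ for finite maxima under strict complementarity and bounded iterates.

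Correcting value estimates with gradients is an established idea [7], [8], and integrating a derivative oracle along segments appears in [9]. We use both ideas, together with the dyadic summation scheme of [14]. The new algorithmic ingredient is a recursive search over the remaining error.

For lower bounds, the $\Omega(\epsilon^{-4})$ bound for smooth problems is due to Arjevani et al. [11]. We borrow their Bernoulli masking of gradients, and the radial clipping of Carmon et al. [10]. Wu, Gu and Yang [12] prove $\Omega(\epsilon^{-6})$ for zero-respecting methods on general nonconvex–concave problems. Our upper bound shows that this does not carry over to a fixed number of clients. We know of no earlier result in which the exponent for this problem is determined as a function of $n$.

**Table I. Query counts for worst-client fairness. The last three rows are optimal up to a factor $\epsilon^{-o(1)}$.**

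| Result | Gradient queries | Loss queries |
|---|---|---|
| DMFL-SQ [1] | $\epsilon^{-4}$ | $\epsilon^{-8}$ |
| Mini-batch prox-linear [3], [4] | $\epsilon^{-4}$ | $\epsilon^{-6}$ |
| This paper, $n\le3$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| This paper, $n\ge4$, fewest gradients | $\epsilon^{-4}$ | $\epsilon^{-6}$ |
| This paper, $n\ge4$, smallest total | $\epsilon^{-5+4/(n+1)}$ | $\epsilon^{-5+4/(n+1)}$ |

### B. Contributions and Organization

- **Lower bound for all algorithms:** We prove a trade-off between gradient and loss queries, with no logarithmic loss. For $n\ge4$, keeping the rate of [1] with bounded gradient batches requires selection batches of average size $\Omega(\sqrt T)$.
- **Matching algorithm:** Offset Search attains every point of the trade-off up to a subpolynomial factor. Its total exponent is strictly below $5$ for every fixed $n$.
- **General mixture classes:** Both results hold for every compact mixture class of positive dimension.

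Section II sets up the problem, and Section III describes the algorithm. Sections IV and V give the lower and upper bounds. Section VI concludes, and the main proofs are in the appendices.

## II. System Model and Problem Formulation

There are $n\ge2$ clients on a connected graph $\mathcal G$ with positive edge weights $a_{il}$. Client $i$ has a model $w_i\in\mathbb R^d$ and a loss $F_i$. Write $\mathbf w=(w_1,\dots,w_n)$ and $\mathbf F(\mathbf w)=(F_i(w_i))_{i\le n}$. The objective of [1] is
$$\mathcal L(\mathbf w)=\sum_iF_i(w_i)+\mathcal R(\mathbf w)+\rho\max_{\lambda\in\Lambda}\langle\lambda,\mathbf F(\mathbf w)\rangle,\qquad
\mathcal R(\mathbf w)=\frac\alpha2\sum_{(i,l)\in\mathcal E}a_{il}\|w_i-w_l\|^2. \tag{1}$$
Here $\alpha,\rho>0$, and $\Lambda$ is a compact subset of the probability simplex. Replacing $\Lambda$ by its convex hull does not change (1), so we take it to be convex.

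Let $H=\operatorname{span}(\Lambda-\Lambda)$, let $\Pi$ be the orthogonal projection onto $H$, and put
$$k=\dim H\ge1,\qquad \bar k=\max\{k,2\}.$$
Note that $\Pi\mathbf 1=0$. Worst-client fairness corresponds to the full simplex, for which $k=n-1$.

Fix $\lambda^\circ$ in the relative interior of $\Lambda$, and set $c_i^\circ=1+\rho\lambda_i^\circ$. Define the *loss contrast* $Y(\mathbf w)=\Pi\mathbf F(\mathbf w)$ and the function $h(y)=\max_{\lambda\in\Lambda}\langle\lambda-\lambda^\circ,y\rangle$. For an *offset* $e\in H$, let
$$\mathcal L^e(\mathbf w)=\sum_ic_i^\circ F_i(w_i)+\mathcal R(\mathbf w)+\rho\,h\big(Y(\mathbf w)+e\big).$$
Then $\mathcal L^0=\mathcal L$. Let $|\cdot|$ be the maximum norm in a fixed orthonormal basis of $H$. With $C_h=\rho\sqrt{2k}$,
$$|\mathcal L^e(\mathbf w)-\mathcal L^{e'}(\mathbf w)|\le C_h|e-e'|. \tag{2}$$

### A. Assumptions

**Assumption 1 (Smoothness and Initial Gap).** Each $\nabla F_i$ is $L$-Lipschitz, and $\mathcal L(\mathbf 0)-\inf\mathcal L\le\Delta_0$.

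**Assumption 2 (Oracles).** A *gradient query* $(i,w)$ returns an unbiased estimate of $\nabla F_i(w)$ with mean squared error at most $\sigma_g^2$. A *loss query* returns an unbiased estimate of $F_i(w)$ with variance at most $\sigma_f^2$. Every query uses fresh, independent randomness.

The function $\mathcal L$ is $\kappa$-weakly convex with $\kappa=(1+\rho)L$ [1, Lemma 1]. Fix $\mu\in(0,1/\kappa)$ and let
$$\mathcal L_\mu(\mathbf w)=\min_{\mathbf u}\Big\{\mathcal L(\mathbf u)+\frac{\|\mathbf u-\mathbf w\|^2}{2\mu}\Big\}.$$
The minimizer $\mathbf u$, called the proximal point, satisfies $\nabla\mathcal L_\mu(\mathbf w)=(\mathbf w-\mathbf u)/\mu\in\partial\mathcal L(\mathbf u)$ [1, Lemma 3].

An algorithm is **$\epsilon$-accurate with budget $(N_g,N_f)$** if the following holds in every dimension and on every instance satisfying Assumptions 1–2. It makes at most $N_g$ gradient queries and $N_f$ loss queries, and its output satisfies
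$$\mathbb E\|\nabla\mathcal L_\mu(\widehat{\mathbf w})\|^2\le\epsilon^2 .$$
Algorithms may be randomized and adaptive, and may communicate without limit.

We fix $n,\mathcal G,\Lambda$ and the positive numbers $\alpha,\rho,L,\Delta_0,\sigma_g,\sigma_f,\mu$. Constants $c,C>0$ depend only on these and may change between occurrences. Throughout, $\epsilon$ is sufficiently small.

## III. Offset Search Algorithm

**Normalization.** Replace $F_i$ by $\eta^{-2}F_i(\eta\,\cdot)$, where $\eta=\epsilon/(2C_*)$ and $C_*$ is the constant of Lemma 3. This preserves $L,\alpha,\rho,\mu$, and the target accuracy becomes $2C_*$. The gap, gradient variance and loss variance become
$$K=\Delta_0/\eta^2\asymp\epsilon^{-2},\qquad S=\sigma_g^2/\eta^2\asymp\epsilon^{-2},\qquad V=\sigma_f^2/\eta^4\asymp\epsilon^{-4}.$$

**Parameters.** The input $\ell\in[1,\epsilon^{-2}]$ controls how rarely losses are measured. Set
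$$U=\lceil\log^2(1/\epsilon)\rceil,\qquad B=\Big\lceil e^{\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}}\Big\rceil,$$
$$P=B^{\bar k+2},\qquad \ell_j=P^j,\qquad r_j=B^{2j-3}.$$
Let $J\ge0$ be the largest integer with $\ell_J\le\ell$. Write $\operatorname{Cube}(y,r)=\{y'\in H:|y'-y|\le r\}$. Each estimate below meets its stated accuracy with conditional probability at least $1-e^{-U}$. Appendix B-A constructs the estimators.

The procedure $\mathrm{Step}_j(\mathbf w,y)$ receives a guess $y$ for $Y(\mathbf w)$. Its offset is $e=y-Y(\mathbf w)$, which it does not know. It tries to decrease $\mathcal L^e$ by order $\ell_j$ using only gradient queries.

For $j=0$, it uses estimates $g_i$ with $\|g_i-\nabla F_i(w_i)\|\le1$ and the convex model
$$\mathcal M(\mathbf d)=\sum_ic_i^\circ\langle g_i,d_i\rangle+\langle\nabla\mathcal R(\mathbf w),\mathbf d\rangle+\rho h\big(y+\Pi(\langle g_i,d_i\rangle)_{i\le n}\big)-\rho h(y).$$
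Since the $F_i$ and $\mathcal R$ are smooth and $h$ is Lipschitz, there is a constant $C_0$, independent of $\eta$, such that
$$|\mathcal L^e(\mathbf w+\mathbf d)-\mathcal L^e(\mathbf w)-\mathcal M(\mathbf d)|\le C_0\qquad(\|\mathbf d\|\le1). \tag{3}$$

For $j\ge1$, each call builds its own path $\mathbf x^0,\mathbf x^1,\dots$, indexed by a clock $t\le P$. Put $\delta(\tau)=r_j\sqrt{\tau/P}$. Whenever the clock completes a dyadic interval of length $\tau$, the call estimates the change of $Y$ across that interval to accuracy $\delta(\tau)/7$, using gradient queries.

Every integer interval $[t_0,t]$ splits into dyadic intervals with at most two of each length. Let $Z_{t_0,t}$ be the sum of their estimates, with $Z_{t,t}=0$. Since $2\sum_{i\ge0}2^{-i/2}<7$, accurate estimates give
$$|Z_{t_0,t}-(Y(\mathbf x^t)-Y(\mathbf x^{t_0}))|\le\delta(t-t_0). \tag{4}$$

---

**Algorithm 1: Offset Search**

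$\mathrm{Step}_0(\mathbf w,y)$:

1. Estimate the gradients, and let $\mathbf d$ minimize $\mathcal M$ on the unit ball.
2. If $\mathcal M(\mathbf d)\le-C_0-2$, return $\mathbf w+\mathbf d$. Otherwise fail.

$\mathrm{Step}_j(\mathbf w,y)$, for $j\ge1$:

1. Set $\mathbf x^0=\mathbf w$ and $t=0$.
2. Repeat $U(4B^2)^{\bar k}$ times: draw $y'$ uniformly from $\operatorname{Cube}(y+Z_{0,t},4r_j)$, and return $\mathbf x^P$ if $\mathrm{Follow}(y',P-t)$ succeeds.
3. Fail.

$\mathrm{Follow}(y,\tau)$ uses the path and clock of the enclosing $\mathrm{Step}_j$. Let $t_0$ be the clock on entry.

1. If $\tau=1$, call $\mathrm{Step}_{j-1}(\mathbf x^t,y)$. If it fails, fail. Otherwise store its output as $\mathbf x^{t+1}$, increase $t$ by one, and succeed.
2. If $\tau>1$, call $\mathrm{Follow}(y,\lceil\tau/2\rceil)$. If it fails, fail.
3. Repeat $Q(\tau)=\lceil U(2+B^2\sqrt{\tau/P})^{\bar k}\rceil$ times: draw $y'$ uniformly from $\operatorname{Cube}(y+Z_{t_0,t},\,\delta(\tau)+2r_{j-1})$, and succeed if $\mathrm{Follow}(y',t_0+\tau-t)$ succeeds.
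4. Fail.

Main procedure, started at $\mathbf w=\mathbf 0$:

1. *Descent.* Estimate $Y(\mathbf w)$ by $y$ to accuracy $r_J$ using loss queries, and replace $\mathbf w$ by $\mathrm{Step}_J(\mathbf w,y)$. Repeat until a call fails, at most $\lfloor K/\ell_J\rfloor+1$ times. Select the failed call.
2. *Identification.* For $j=J,\dots,1$, consider the failed calls $\mathrm{Step}_{j-1}(\mathbf w',y')$ made by the selected $\mathrm{Step}_j$. For each, estimate $Y(\mathbf w')$ to accuracy $r_{j-1}/2$ using loss queries. Select one whose estimate is within $3r_{j-1}/2$ of $y'$.
3. Output the input point of the selected $\mathrm{Step}_0$. If any selection was impossible, output $\mathbf 0$.

---

A failed Follow does not rewind the clock. It may launch further guesses only after completing half of its assignment, so wrong guesses either fail early or pay for themselves with progress.

**Decentralized implementation.** Each client stores its own blocks and obtains $\nabla_{w_i}\mathcal R$ from its neighbors' models. The minimizer of $\mathcal M$ can be taken with $d_i\in\operatorname{span}\{g_i,\nabla_{w_i}\mathcal R\}$. Hence only scalars need to travel beyond immediate neighbors. We do not optimize the amount of communication.

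## IV. Lower Bound for Fairness Selection

### A. Query Lower Bound

**Theorem 1 (Gradient–Loss Trade-off).** *Every $\epsilon$-accurate algorithm has $N_g\ge c\epsilon^{-4}$ and $N_f\ge c\epsilon^{-4}$. If $k\ge3$, it also satisfies*
$$(N_g\epsilon^4)^{k+6}\,(N_f\epsilon^6)^{k-2}\ge c. \tag{5}$$
*This remains true when the loss noise is Gaussian and every $F_i$ is Lipschitz with a constant independent of $\epsilon$.*

*Proof:* See Appendix A.

Substituting $N_g\le CT$ and $N_f\le C\bar bT$ into (5) gives the following limit on improvements of [1].

**Corollary 1 (Necessary Selection Batch Size).** *Let $k\ge3$. Suppose a method runs for $T$ rounds with bounded gradient batches and selection batches of average size at most $\bar b\ge1$. Then its worst-case value of $\mathbb E\|\nabla\mathcal L_\mu(\widehat{\mathbf w})\|^2$ is at least*
$$c\,T^{-1/2}\big(\sqrt T/\bar b\big)^{(k-2)/(5k+6)}.$$

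In particular, the rate $T^{-1/2}$ requires $\bar b=\Omega(\sqrt T)$. With twenty clients and fixed batches, as in the experiments of [1], no method can guarantee a rate better than $T^{-42/101}$.

### B. The Hard Instance

The instance is a sequence of $M$ corridors of length $\ell$. Crossing a corridor shifts the loss contrast by a hidden vector of norm at most $m$. The direction of the next corridor is visible only at a small gate, where the contrast is nearly zero. An algorithm must estimate the shift from losses, estimate it from gradients, or search for the gate.

Let $\ell\ge24$ and $0<m\le\ell/24$, and let $M\ge2$ and $D$ be integers. A model is a pair $w=(z,v)\in H\times\mathbb R^{M\times D}$. The hidden parameters $\theta_j,\iota_j$ for $j\le M$ are all independent. Each $\theta_j$ is uniform on the Euclidean ball of radius $m$ in $H$, and each $\iota_j$ is uniform on $[D]$. The constants $\gamma,\varsigma\in(0,1/4]$ are fixed in Lemma 1.

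**Client directions.** With $\mathsf e_i$ the standard basis of $\mathbb R^n$, put
$$q_i=\Pi\mathsf e_i-\frac1{n+\rho}\sum_lc_l^\circ\,\Pi\mathsf e_l .$$
Then $\|q_i\|\le2$, and for all $\lambda\in\Lambda$ and $u\in H$,
$$\sum_i(1+\rho\lambda_i)q_i=\rho(\lambda-\lambda^\circ),\qquad \Pi\big(\langle q_i,u\rangle\big)_{i\le n}=u. \tag{6}$$

**Corridors.** Fix a smooth nonincreasing function $\beta$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $|\beta'|\le2$. Let $I=[-1,1]\cup[\ell,\infty)$, and define
$$\Gamma(s)=1-\beta(3s/\ell),\qquad \phi(0)=0,\qquad \phi'(s)=-\min\{1,\operatorname{dist}(s,I)\}.$$

**Gates.** For $A\subseteq[M]$, let $\theta_A=\sum_{j\in A}\theta_j$ and
$$\mathcal C_A=\{(z,s)\in H\times\mathbb R^M:\ z=\theta_A,\ \ s_j\ge\ell\text{ for }j\in A,\ \ |s_j|\le1\text{ for }j\notin A\}.$$
With $\max\emptyset=0$, define
$$g(z,s)=-\sum_{A\subseteq[M-1]}\beta\big(\operatorname{dist}((z,s),\mathcal C_A)\big)\,s_{\max A+1},$$
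$$f_i(z,s)=\Big\langle q_i,\;z-\sum_j\theta_j\Gamma(s_j)\Big\rangle+\sum_j\phi(s_j)+\gamma g(z,s).$$

**Hidden coordinates.** Put $R=3M\ell/\varsigma$ and
$$\psi(r)=\int_0^r\beta\Big(\frac t{2R}\Big)dt,\qquad \pi(v)=\psi(\|v\|)\frac v{\|v\|},\qquad \chi(r)=\int_0^r\min\{1,(t-R)_+\}\,dt.$$
The map $\pi$ is the identity on $\|v\|\le2R$, is 1-Lipschitz, and satisfies $\|\pi(v)\|\le4R$. Set $s_j(v)=\pi(v)_{j,\iota_j}$. The client losses are
$$F_i(z,v)=f_i(z,s(v))+\chi(\|v\|). \tag{7}$$

**Lemma 1 (No Early Stationary Points).** *There are $\gamma,\varsigma,L_0,\alpha_0$, depending only on $n,\rho,\Lambda,\mathcal G$, such that the following holds for every coupling weight $\tilde\alpha\ge\alpha_0$ and all hidden parameters.*

1. *Each $F_i$ is $L_0$-smooth, and $\|\nabla F_i\|\le6\sqrt M$.*
2. *$\mathcal L(\mathbf 0)-\inf\mathcal L\le CM\ell$.*
3. *If $\operatorname{dist}(0,\partial\mathcal L(\mathbf w))\le\varsigma$, where $w_i=(z_i,v_i)$, then $s_M(v_1)\ge\ell-1$.*

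**Lemma 2 (Cost of Passing the Gates).** *Let $S\ge2$ and $V>0$. The losses (7) have a gradient oracle of variance at most $S$ and a Gaussian loss oracle of variance $V$ with the following property. Suppose $D$ is large enough in terms of the other parameters and the budget. Then any algorithm whose output satisfies $s_M(\widehat v_1)>1$ with probability at least $3/4$ has*
$$N_g\ge cMS\min\Big\{\max(1,m^k),\frac{\ell^2}{m^2}\Big\}\qquad\text{or}\qquad N_f\ge\frac{cMV}{m^2}. \tag{8}$$

*Proofs:* See Appendices A-A and A-B.

## V. Convergence Analysis

### A. Technical Lemmas

We use the normalization of Section III. Call a draw $y'$ inside $\mathrm{Step}_j$ *accurate* if it lies in $\operatorname{Cube}(Y(\mathbf x^t),r_{j-1})$, where $t$ is the current clock. Call a loop *unlucky* if it makes all its draws, each sampling cube contains the corresponding target cube, and no draw is accurate. The *good event* is that every estimate meets its accuracy and no loop is unlucky.

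**Lemma 3 (Base Step).** *On the good event, a successful $\mathrm{Step}_0(\mathbf w,y)$ with offset $e$ decreases $\mathcal L^e$ by at least $2$. If the call fails and $|e|\le1$, then $\|\nabla\mathcal L_\mu(\mathbf w)\|\le C_*$, for a constant $C_*$ independent of $\eta$.*

**Lemma 4 (Number of Subcalls).** *For $j\ge1$, a call to $\mathrm{Step}_j$ always makes at most $W=CU^2B^{2\bar k}$ calls to $\mathrm{Step}_{j-1}$.*

**Lemma 5 (Descent or a Witness).** *On the good event, every call $\mathrm{Step}_j(\mathbf w,y)$ with offset $e$ has the following properties.*

1. *If it returns $\mathbf w'$, then $\mathcal L^e(\mathbf w')\le\mathcal L^e(\mathbf w)-\frac32\ell_j$.*
2. *If it fails, $j\ge1$ and $|e|\le2r_j$, then one of its failed calls to $\mathrm{Step}_{j-1}$ has an offset of norm at most $r_{j-1}$.*

*Proofs:* See Appendices B-B to B-D.

### B. Convergence Rate

**Theorem 2 (Query Complexity of Offset Search).** *For every $\ell\in[1,\epsilon^{-2}]$, Algorithm 1 is $\epsilon$-accurate with*
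$$N_g\le\omega\,\epsilon^{-4}\ell^{\frac{\bar k-2}{\bar k+2}},\qquad N_f\le\omega\Big(\epsilon^{-4}+\epsilon^{-6}\ell^{-\frac{\bar k+6}{\bar k+2}}\Big),$$
*where $\omega=\exp\big(C\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\big)=\epsilon^{-o(1)}$.*

*Proof:* See Appendix B-E.

**Corollary 2 (Exact Exponents).** *Accuracy $\epsilon$ is attainable with $N_g\le\epsilon^{-a_g-o(1)}$ and $N_f\le\epsilon^{-a_f-o(1)}$ if and only if*
$$a_g\ge4,\qquad a_f\ge4,\qquad(\bar k+6)(a_g-4)\ge(\bar k-2)(6-a_f).$$
*The optimal exponent of $N_g+N_f$ is $5-4/(\bar k+2)$.*

*Proof:* Theorem 1 gives necessity. For sufficiency, apply Theorem 2 with $\ell=\epsilon^{-(6-a_f)_+(\bar k+2)/(\bar k+6)}$. Setting $a_g=a_f$ gives the last claim. ∎

For worst-client fairness with $n=2,3,4,5,6,7$, the total exponents are $4,\ 4,\ 21/5,\ 13/3,\ 31/7,\ 9/2$.

## VI. Conclusion

We determined the query exponents of the fair personalized objective of [1] for every fixed network and every mixture class of positive dimension. Once selection is counted, worst-client fairness preserves the exponent of ordinary stochastic optimization exactly when there are at most three clients.

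The upper and lower bounds differ by a subpolynomial factor, and we have not optimized the dependence of the constants on $n$. The lower bound concerns dimension-free guarantees under Assumption 2. It does not cover methods that reuse a data sample at several points or exploit further regularity of the sample losses.

## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

**Regularity.** The sets $\mathcal C_A$ are closed, convex and at mutual distance at least $\ell-1>4$. Hence the summands of $g$ have disjoint supports. On the support of the summand for $A$, we have $|s_{\max A+1}|\le3$.

The distance to a closed convex set has a unit gradient outside the set. This gradient is Lipschitz with an absolute constant where the distance is at least $1$. So $\nabla g$ is bounded and Lipschitz with an absolute constant $C_g$. We require $\gamma C_g\le1$.

Write $f_i^0=f_i-\gamma g$. We have $|\langle q_i,\theta_j\rangle\Gamma'|\le12m/\ell\le1/2$, and $\phi'=-1$ on the support of $\Gamma'$. Therefore
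$$\nabla_zf_i^0=q_i,\qquad \tfrac32\phi'(s_j)\le\partial_{s_j}f_i^0\le\tfrac12\phi'(s_j)\le0. \tag{9}$$
Thus $\|\nabla f_i\|\le5\sqrt M$. Since $f_i^0$ is separable, $\nabla f_i$ is Lipschitz with an absolute constant. The Jacobian of the radial map $\pi$ has norm at most $1$ and is $\mathcal O(1/R)$-Lipschitz. Also, $\chi(\|\cdot\|)$ is 1-smooth and 1-Lipschitz. As $R\ge\sqrt M$, part 1 follows.

**Gap.** We have $\mathcal L(\mathbf 0)=0$ and $\mathcal L\ge\sum_ic_i^\circ F_i+\mathcal R$. Moreover $F_i(w_i)\ge\langle q_i,z_i\rangle-CM\ell$. By (6),
$$\sum_ic_i^\circ\langle q_i,z_i\rangle=\sum_ic_i^\circ\langle q_i,z_i-z_1\rangle .$$
Connectivity gives $\mathcal R\ge c\max_i\|z_i-z_1\|^2$, so this sum plus $\mathcal R$ is at least $-C$. This proves part 2.

**Stationary points.** Suppose $\operatorname{dist}(0,\partial\mathcal L(\mathbf w))\le\varsigma$. By the subdifferential formula for a maximum of smooth functions, some maximizer $\lambda\in\Lambda$ of $\langle\cdot,\mathbf F(\mathbf w)\rangle$ satisfies
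$$\big\|(c_i\nabla F_i(w_i))_{i\le n}+\nabla\mathcal R(\mathbf w)\big\|\le\varsigma,\qquad c_i=1+\rho\lambda_i\ge1. \tag{10}$$

*Step 1: the clipping is inactive.* The derivative $\partial_{s_j}f_i$ has absolute value at most $3$. It vanishes for $s_j>\ell$ and is negative for $s_j<-\ell$. Hence $\langle s,\nabla_sf_i\rangle\ge-3M\ell$. For $r=\|v\|>R$, the radial derivative of $F_i$ in $v$ is therefore
$$\frac{\psi'(r)}{\psi(r)}\langle s,\nabla_sf_i\rangle+\chi'(r)\ge\chi'(r)-\varsigma .$$
For a client with the largest $\|v_i\|$, we have $\langle\nabla_{v_i}\mathcal R,v_i\rangle\ge0$. So (10) gives $\chi'(\|v_i\|)\le2\varsigma$ for that client, and by monotonicity for all clients. In particular $\|v_i\|\le R+1$, and $\pi$ is the identity near every $v_i$.

*Step 2: the contrast vanishes.* Put $x_i=(z_i,s(v_i))$. Sum the blocks in (10). The graph terms cancel, and the $\chi$ terms are bounded by Step 1. This gives
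$$\Big\|\sum_ic_i\nabla f_i(x_i)\Big\|\le\big(\sqrt n+2(n+\rho)\big)\varsigma=\gamma/2, \tag{11}$$
where the equality is our choice of $\varsigma$. It follows that $\|\sum_ic_i\nabla f_i^0(x_i)\|\le C\gamma$.

By (6), the $z$-component of this sum is $\rho(\lambda-\lambda^\circ)$. For small $\gamma$, the point $\lambda$ is thus in the relative interior of $\Lambda$. A linear function maximized at such a point is constant on $\Lambda$, so $\Pi\mathbf F(\mathbf w)=0$.

By (9), there is no cancellation in the $s$-components. For small $\gamma$, every client therefore has $\|(\phi'(s_j(v_i)))_j\|\le1/4$. This implies $\|\nabla F_i(w_i)\|\le4$. It also implies that $s(v_1)$ is within $1/4$ of the box defining $\mathcal C_A$, for some $A\subseteq[M]$.

*Step 3: all clients are near $\mathcal C_A$.* Now (10) gives $\|\nabla\mathcal R(\mathbf w)\|\le C$. By connectivity, $\|w_i-w_1\|\le C/\tilde\alpha$, and then smoothness gives $|F_i(w_1)-F_i(w_i)|\le C/\tilde\alpha$. Since $\Gamma(s_j(v_1))=\mathbf 1_{j\in A}$, identity (6) yields
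$$z_1-\theta_A=\Pi\big(F_i(w_1)\big)_{i\le n}=\Pi\big(F_i(w_1)-F_i(w_i)\big)_{i\le n}.$$
For large $\alpha_0$, both $\|z_1-\theta_A\|$ and $\|w_i-w_1\|$ are at most $1/4$. So every $x_i$ is within $3/4$ of $\mathcal C_A$.

*Step 4: the last corridor has been crossed.* Suppose $M\notin A$, and let $j=\max A+1$. Near every $x_i$ we have $g=-s_j$. By (9), $\partial_{s_j}f_i(x_i)\le-\gamma$ for all $i$, which contradicts (11). Hence $M\in A$, and $s_M(v_1)\ge\ell-1$. ∎

### B. Proof of Lemma 2

**Oracles.** The *level* of $w=(z,v)$ is the largest $j$ with $|s_j(v)|>1$, or $0$ if there is none. Define
$$G(w)=\gamma g(z,s(v)),\qquad \Xi_{ij}(w)=-\langle q_i,\theta_j\rangle\Gamma(s_j(v)),\qquad \Xi_{i0}=0 .$$
Let $\xi_1,\xi_2$ be fresh independent Bernoulli variables with means $p_1=2/S$ and $p_2=288m^2/(\ell^2S)$. Both means are at most $1$. At a point of level $j$, the gradient oracle returns
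$$\nabla F_i+\Big(\frac{\xi_1}{p_1}-1\Big)\nabla G+\Big(\frac{\xi_2}{p_2}-1\Big)\nabla\Xi_{ij}.$$
It is unbiased. Its variance is at most $S$, because $\|\nabla G\|\le1$ and $\|\nabla\Xi_{ij}\|\le12m/\ell$. The loss oracle adds independent $\mathcal N(0,V)$ noise to $F_i$.

**Cheap stages.** Treat $\widehat w_1$ as a final, unanswered query, and put $N=N_g+N_f+1$. For a small constant $c_1$, let
$$n_g=\big\lfloor c_1S\min\{\max(1,m^k),\ell^2/m^2\}\big\rfloor,\qquad n_f=\lfloor c_1V/m^2\rfloor .$$
Call stage $j\in[M-1]$ *cheap* if some query has level above $j$, and the first such query is preceded by at most $n_g$ gradient queries and at most $n_f$ loss queries of level $j$. We claim that
$$\Pr(\text{stage $j$ is cheap})\le1/4. \tag{12}$$
To prove this, we fix $j$ and compare the real experiment with two others.

The *reference experiment* uses the same construction and oracles with only $j$ corridors and with $\theta_j=0$. The ambient space and $R,p_1,p_2$ are unchanged. Its transcript, including the oracle coins, is independent of $\theta_j,\iota_{j+1},\dots,\iota_M$, also conditionally on the other hidden parameters.

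Let $G_j$ be the part of the real $G$ that comes from sets with $\max A=j$. At a point of level at most $j$, gates with $\max A>j$ are inactive. For $l>j$, the terms $\phi(s_l)$, $\Gamma(s_l)$ and $(|s_l|-1)_+^2$ vanish there together with their derivatives. Consequently, with common oracle randomness:

- At levels below $j$, the real and reference answers coincide.
- At level $j$, the real gradient answer is the reference answer plus $(\xi_1/p_1)\nabla G_j+(\xi_2/p_2)\nabla\Xi_{ij}$.
- At level $j$, the real loss answer is the reference answer plus $G_j+\Xi_{ij}$.

The *hybrid experiment* is the reference experiment with one change. It adds $G_j+\Xi_{ij}$ to the answers of the first $n_f$ loss queries that have $|s_j|>1$.

Call a transcript *bad*, relative to the real hidden parameters, if either of the following occurs.

- (a) Some query has level above $j$.
- (b) One of the first $n_g$ gradient queries with $|s_j|>1$ has $\xi_2=1$, or has both $\xi_1=1$ and $\|z-\theta_A\|<2$. Here $A=\{l<j:s_l>\ell/2\}\cup\{j\}$.

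Note that $\nabla G_j\ne0$ requires $\|z-\theta_A\|<2$ for exactly this set $A$.

Couple the real and hybrid experiments using the same randomness. Suppose stage $j$ is cheap in the real run and (b) does not occur in the hybrid run. By induction, the two runs make the same queries up to and including the first query of level above $j$. So (a) occurs in the hybrid run. This shows
$$\Pr(\text{stage $j$ is cheap})\le\Pr\nolimits_{\rm hyb}(\text{bad}).$$

We next bound the probability of a bad transcript in the reference experiment. Each $\pi(v)$ has at most $16R^2$ entries of absolute value above $1$. A fixed ball of radius $2$ contains $\theta_j$ with probability at most $\min\{1,(2/m)^k\}$. By independence,
$$\Pr\nolimits_{\rm ref}(\text{bad})\le\frac{16R^2N}D+n_g\big(p_2+p_1\min\{1,(2/m)^k\}\big)\le\frac{16R^2N}D+Cc_1 .$$

It remains to compare the reference and hybrid laws. For fixed hidden parameters, the chain rule expresses $\mathrm{KL}(\mathrm{ref}\,\|\,\mathrm{hyb})$ as the reference expectation of the sum of the squared mean shifts, divided by $2V$. Each shift has absolute value at most $2m+|s_{j+1}|$. Averaging over $\iota_{j+1}$ gives $\mathbb E s_{j+1}^2\le16R^2/D$ for each reference query. So the average divergence is at most
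$$\frac{4n_fm^2}V+\frac{16R^2N}{DV}\le4c_1+\frac{16R^2N}{DV}.$$
By the inequalities of Pinsker and Jensen, the two probabilities of a bad transcript differ by at most the square root of this quantity. Taking $c_1$ small and then $D$ large proves (12).

**Conclusion.** By Markov's inequality, with probability at least $1/2$ fewer than half of the $M-1$ stages are cheap. With probability at least $3/4$, the output has level $M$. So both events occur in some run.

In that run, every stage $j$ that is not cheap has more than $n_g$ gradient queries or more than $n_f$ loss queries of level $j$. Thus $N_g\ge(M-1)(n_g+1)/4$ or $N_f\ge(M-1)(n_f+1)/4$. This gives (8). ∎

### C. Proof of Theorem 1

**Scaling.** Put $\zeta=\min\{L/L_0,\alpha/\alpha_0\}$ and $\eta=2\epsilon\max\{\mu,1/(\zeta\varsigma)\}$. Give the algorithm the losses $\zeta\eta^2F_i(\cdot/\eta)$. Their objective is $\zeta\eta^2\mathcal L(\cdot/\eta)$, where $\mathcal L$ is the objective of Lemma 1 with $\tilde\alpha=\alpha/\zeta\ge\alpha_0$. Take
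$$S=\frac{\sigma_g^2}{\zeta^2\eta^2},\qquad V=\frac{\sigma_f^2}{\zeta^2\eta^4},\qquad M=\Big\lfloor\frac{c_2}{\epsilon^2\ell}\Big\rfloor,\qquad 24\le\ell\le\frac{c_2}{2\epsilon^2}.$$
For a small constant $c_2$, Assumptions 1–2 hold. The scaled losses have gradient norm at most $6\zeta\eta\sqrt M\le C$.

By Markov's inequality, the output has Moreau gradient of norm at most $2\epsilon$ with probability at least $3/4$. In the units of Lemma 1, its proximal point is then within distance $1$ and has a subgradient of norm at most $\varsigma$. So $s_M(\widehat v_1)\ge\ell-2>1$, and (8) applies.

**Gradient bound.** Take $\ell=24$, and take $m\le1$ so small that the second alternative in (8) is false. Then $N_g\ge c\epsilon^{-4}$.

**Loss bound.** Use the same scaling with $F_i(z)=\langle q_i,z-\theta\rangle$ on $H$, where $\theta=\pm\theta_0$ and $\|\theta_0\|=2$. Use exact gradients and Gaussian loss noise. The unscaled gap is at most $C$, by the argument for part 2 of Lemma 1.

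Steps 2–3 of that proof, with no $v$ variable, show that every point with a subgradient of norm at most $\varsigma$ has $\|z_1-\theta\|\le1/4$. The output is therefore within $5/4$ of $\theta$, and identifies its sign, with probability at least $3/4$. The gradients do not depend on the sign, and each loss query contributes divergence at most $32/V$. Pinsker's inequality gives $N_f\ge V/64\ge c\epsilon^{-4}$.

**Trade-off.** Let $k\ge3$, $X_g=N_g\epsilon^4$ and $X_f=N_f\epsilon^6$. For $\ell\ge576$, the choice $m=\ell^{2/(k+2)}$ is admissible and gives $m^k=\ell^2/m^2$. Then (8) becomes
$$X_g\ge c\,\ell^{\frac{k-2}{k+2}}\qquad\text{or}\qquad X_f\ge c_3\,\ell^{-\frac{k+6}{k+2}} .$$
Choose $\ell=(c_3/(2X_f))^{(k+2)/(k+6)}$, so that the second inequality is false. Since $X_f\ge c\epsilon^2$, we have $\ell=o(\epsilon^{-2})$.

If $\ell\ge576$, the first inequality gives (5). Otherwise $X_f\ge c$, and (5) follows from $X_g\ge c$. ∎

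## Appendix B: Proof of Theorem 2

### A. The Estimators

We use the standard median trick [13], which is valid in any norm. Suppose an estimator is within $a/3$ of its target with probability at least $3/4$. Take $CU$ independent copies, and select the copy that is the center of the smallest ball containing more than half of them. By Hoeffding's inequality and the triangle inequality, its error is at most $a$ with probability at least $1-e^{-U}$.

Applied to sample means, this gives the gradient estimates of $\mathrm{Step}_0$ with $CUS$ gradient queries. It also estimates $Y(\mathbf w)$ to accuracy $a$ with $CU\lceil V/a^2\rceil$ loss queries.

To estimate $Y(\mathbf x+\mathbf d)-Y(\mathbf x)$ when $\|\mathbf d\|\le b$, use the Riemann sums
$$\frac1p\sum_{l=0}^{p-1}\Big\langle\nabla F_i\Big(x_i+\frac lp\,d_i\Big),\,d_i\Big\rangle .$$
Replace each gradient by one oracle answer, and apply $\Pi$. Each client's sum has bias at most $Lb^2/(2p)$ and variance at most $Sb^2/p$. So for accuracy $a\le S$, it suffices to take $p=\lceil CSb^2/a^2\rceil$ and apply the median trick.

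By induction, every point visited by $\mathrm{Step}_j$ is within $\ell_j$ of its input. A dyadic interval of length $\tau$ thus has $b=\tau\ell_{j-1}$ and $a=\delta(\tau)/7\le r_J\le\epsilon^{-1}\le S$. Its estimate costs at most $CUS(\tau/P)\ell_j^2/r_j^2$ gradient queries.

There are at most $P/\tau$ intervals of each length, and at most $U$ lengths. Hence all dyadic estimates on the path of one $\mathrm{Step}_j$ together cost at most
$$CU^2S\,\ell_j^2/r_j^2=CU^2S\,B^{6+2\bar kj}. \tag{13}$$

### B. Proof of Lemma 3

The first claim follows from (3). If the call fails and $|e|\le1$, then (2) and (3) give
$$\mathcal L(\mathbf w+\mathbf d)\ge\mathcal L(\mathbf w)-C_1\quad(\|\mathbf d\|\le1),\qquad C_1=2C_0+2+2C_h.$$
The function $\varphi=\mathcal L+\|\cdot-\mathbf w\|^2/(2\mu)$ is $\nu$-strongly convex, where $\nu=1/\mu-\kappa$. Let $\mathbf u$ be its minimizer and $b=\|\mathbf u-\mathbf w\|$. Then $\varphi(\mathbf u)\le\mathcal L(\mathbf w)-\nu b^2/2$.

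If $b>1$, convexity gives
$$\mathcal L(\mathbf w)-C_1\le\varphi\big(\mathbf w+(\mathbf u-\mathbf w)/b\big)\le\mathcal L(\mathbf w)-\nu b/2 .$$
In all cases, $\|\nabla\mathcal L_\mu(\mathbf w)\|=b/\mu\le C_*:=\max\{1,2C_1/\nu\}/\mu$. ∎

### C. Proof of Lemma 4

By induction on $\tau$, a successful $\mathrm{Follow}(\cdot,\tau)$ advances the clock by exactly $\tau$, and a failed one advances it by less. Each child call therefore has a second argument between $1$ and $\lceil\tau/2\rceil$.

The Follow calls belonging to one $\mathrm{Step}_j$ thus form a forest with at most $\lceil\log_2P\rceil+1\le U$ layers. Its leaves correspond to the calls to $\mathrm{Step}_{j-1}$. An internal node has one child from line 2, and one further child for each draw in line 3. So the number of leaves equals the number of roots plus the total number of draws in line 3.

A call that reaches line 3 has already advanced the clock by at least $\tau/2$. Calls in the same layer run one after another, and the clock never exceeds $P$. Hence, in each layer, the arguments $\tau$ of the calls reaching line 3 sum to at most $2P$.

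Since $\bar k\ge2$, we have $(\tau/P)^{\bar k/2}\le\tau/P$ and $P\le B^{2\bar k}$. Therefore
$$Q(\tau)\le CU\big(1+B^{2\bar k}(\tau/P)^{\bar k/2}\big)\le CUB^{2\bar k}\,\tau/P .$$
Each layer thus makes at most $CUB^{2\bar k}$ draws. Summing over the layers and adding at most $U(4B^2)^{\bar k}$ roots proves the claim. ∎

### D. Proof of Lemma 5

Define the offset of $\mathrm{Follow}(y,\tau)$ to be $y-Y(\mathbf x^{t_0})$.

**Part 1.** We prove by induction that the decrease is at least $\nu_j\ell_j$, where $\nu_j=2-18C_hUj/B$. This suffices because $UJ/B\to0$. Lemma 3 is the case $j=0$.

By (4), the offset of a root Follow differs from $e$ by at most $5r_j$. Passing from a Follow to one of its children changes the offset by at most $2\delta(\tau)+2r_{j-1}\le4r_j$. So every call to $\mathrm{Step}_{j-1}$ has an offset $e'$ with $|e'-e|\le9Ur_j$.

A successful such call decreases $\mathcal L^{e'}$ by at least $\nu_{j-1}\ell_{j-1}$. By (2) and $r_j\le\ell_{j-1}/B$, it decreases $\mathcal L^e$ by at least
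$$\nu_{j-1}\ell_{j-1}-18C_hUr_j\ge\nu_j\ell_{j-1}.$$
Summing over the $P$ steps of the path completes the induction.

**Part 2.** Call a Follow accurate if its offset has norm at most $r_{j-1}$.

Since $|e|\le2r_j$, inequality (4) places the center of each root sampling cube within $3r_j$ of $Y(\mathbf x^t)$. Each such cube therefore contains its target cube. The loop made all its draws and is not unlucky, so some root is accurate. This root failed, because $\mathrm{Step}_j$ failed.

Now consider an accurate failed Follow with $\tau>1$. If its first child failed, that child is also accurate and failed. Otherwise, the call made every draw in line 3, and all the resulting children failed. By (4), each sampling center was within $r_{j-1}+\delta(\tau)$ of $Y(\mathbf x^t)$, so each sampling cube contained its target cube. Since the loop is not unlucky, one of these children is accurate.

Descending in this way, we reach an accurate failed leaf. Its call to $\mathrm{Step}_{j-1}$ is the required witness. ∎

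### E. Proof of Theorem 2

**Probability of the good event.** The target cube is determined before each draw. If the sampling cube contains it, the conditional probability of an accurate draw is $(4B^2)^{-k}$ in $\mathrm{Step}_j$ and $(2+B^2\sqrt{\tau/P})^{-k}$ in Follow. So each loop is unlucky with conditional probability at most $e^{-U}$.

Since $J\le\log(1/\epsilon)/\log B$, we have $(CU^2)^J\le B^C$, and hence
$$W^J\le B^C\ell_J^{2\bar k/(\bar k+2)}. \tag{14}$$
By Lemma 4, the number of loops and estimates is always at most $\epsilon^{-C}$. The good event therefore fails with probability at most $\epsilon^{-C}e^{-U}$.

**Accuracy.** Work on the good event. By Lemma 5 and (2), each successful call in the descent phase decreases $\mathcal L$ by at least $\frac32\ell_J-2C_hr_J\ge\ell_J$. So one of the first $\lfloor K/\ell_J\rfloor+1$ calls fails, and its offset has norm at most $r_J$.

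Suppose the selected $\mathrm{Step}_j$ has an offset of norm at most $2r_j$. The witness from Lemma 5 passes the identification test, so a selection is possible. Any call that passes the test has an offset of norm at most $2r_{j-1}$. By induction, the selected $\mathrm{Step}_0$ failed with an offset of norm at most $2r_0\le1$. Lemma 3 gives $\|\nabla\mathcal L_\mu(\widehat{\mathbf w})\|\le C_*$.

In every run, $\|\widehat{\mathbf w}\|\le K+\ell_J$. Therefore
$$\|\nabla\mathcal L_\mu(\widehat{\mathbf w})\|^2\le\frac2\mu\big(\mathcal L_\mu(\widehat{\mathbf w})-\inf\mathcal L\big)\le\frac2\mu\Big(K+\frac{\|\widehat{\mathbf w}\|^2}{2\mu}\Big)\le\epsilon^{-C}.$$
The complement of the good event thus contributes $o(1)$ to the expectation, and $\mathbb E\|\nabla\mathcal L_\mu(\widehat{\mathbf w})\|^2\le4C_*^2$. Undoing the normalization multiplies this by $\eta^2$ and gives $\epsilon^2$.

**Gradient queries.** Let $\mathsf N_j$ be the largest possible cost of $\mathrm{Step}_j$. By Lemma 4 and (13),
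$$\mathsf N_0\le CUS,\qquad \mathsf N_j\le W\mathsf N_{j-1}+CU^2SB^{6+2\bar kj}.$$
We may take $W\ge B^{2\bar k}$, so $\mathsf N_J\le C(J+1)U^2B^6SW^J$. The descent phase makes at most $C\epsilon^{-2}/\ell_J$ calls. With (14), this gives
$$N_g\le B^C\epsilon^{-4}\ell_J^{(\bar k-2)/(\bar k+2)} .$$

**Loss queries.** We have $r_J=B^{-3}\ell_J^{2/(\bar k+2)}$ and $r_J^2\le V$. So the descent phase uses at most
$$\frac{C\epsilon^{-2}}{\ell_J}\cdot\frac{UV}{r_J^2}\le B^C\epsilon^{-6}\ell_J^{-(\bar k+6)/(\bar k+2)}$$
loss queries. The identification phase tests at most $JW$ calls, and costs at most $CJWUV/r_0^2\le B^C\epsilon^{-4}$.

Finally, $\ell/P<\ell_J\le\ell$ and $P=B^{\bar k+2}$. The stated bounds follow with $\omega=B^C$. ∎
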